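\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ols}{\beta^{\sf ols}}
\newcommand{\wid}{\mathsf{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}

\title{Dimension-Free Conversion between Generalized Linear Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

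\begin{document}
\maketitle

\begin{abstract}
Under a Gaussian design, the minimizers of all canonical generalized linear
problems lie on one line, and a fitted model can be converted to another by
rescaling. For general designs this is false. We ask how many fitted models are
needed before every other one is nearly a linear combination of them. For any
sub-exponential design, with arbitrary dependence and without a model for the
response, we prove that the minimizers of all smooth, well-conditioned losses
lie in one ellipsoid whose squared semi-axes have a sum bounded independently of
the number of covariates $p$. Consequently, $m$ fits span all the others up to
an error $\mathcal{O}(m^{-1/2})$. Moreover, if each loss in an arbitrary infinite
sequence is minimized over the span of the earlier minimizers, the total excess
risk is bounded independently of $p$. The rate $m^{-1/2}$ is optimal up to
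logarithmic factors, even for sub-Gaussian designs. The tail assumption is also
sharp: for $\psi_\alpha$ designs with any $\alpha<1$, no polynomial rate holds.
\end{abstract}

\section{Introduction}\label{sec:intro}
A generalized linear problem in canonical form asks for
\begin{equation}\label{eq:problem}
 \beta_\Psi=\operatorname*{argmin}_{\beta\in\R^p}\
 \E\big[\Psi(\ip{x,\beta})-y\ip{x,\beta}\big],
\end{equation}
where $x\in\R^p$ is the covariate vector, $y$ is the response, and the convex
function $\Psi$ specifies the loss. Least squares, logistic regression and
classification with a proper scoring rule and its canonical link are all of this
form. The choice of $\Psi$ is rarely dictated by the data, so one often solves
\eqref{eq:problem} for many losses and a single distribution of $(y,x)$.

Erdogdu, Bayati and Dicker \cite{EBD} observed that this repeated work can
sometimes be avoided. For centered Gaussian $x$, every $\beta_\Psi$ is a multiple
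of the ordinary least squares (OLS) vector $\ols=\E[xx^T]^{-1}\E[xy]$. They proved
an approximate version for sub-Gaussian designs, assuming that certain
conditional moments are constant and that $\beta_\Psi$ is well spread. In
\cite[Section 6]{EBD} they used the relation to convert one generalized linear
model (GLM) to another by solving for a single scalar.

Without such assumptions, different losses select different directions. The
natural extension of conversion by scaling is then
\begin{equation}\label{eq:combination}
 \beta_\Psi\approx c_1\ols+c_2\beta_{\Psi_2}+\dots+c_m\beta_{\Psi_m},
\end{equation}
where $\Psi_2,\dots,\Psi_m$ are fitted once and only the scalars depend on $\Psi$.
\emph{How large must $m$ be for \eqref{eq:combination} to hold with error
$\epsilon$ for all losses?} One may span all of $\R^p$, or fit every member of a
fine net of losses. The first choice gives no reduction, and the size of the
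second is exponential in a power of $1/\epsilon$. We show that the answer is of
order $\epsilon^{-2}$, up to logarithms, and we determine the tail behavior for
which it is valid.

The results are the following.
\begin{enumerate}
\item For every sub-exponential design, the minimizers of all smooth,
well-conditioned losses lie, after whitening, in an ellipsoid with semi-axes
$\sigma_i$ satisfying
\[ \sigma_1^2+\dots+\sigma_p^2\le\eta, \]
where $\eta$ does not depend on $p$. No independence, symmetry, conditional
moment or well-spreadness condition is imposed. Non-canonical losses such as the
probit loss are included.
\item It follows that \eqref{eq:combination} holds with error $\sqrt{\eta/m}$.
More generally, every sequence $\beta_1,\beta_2,\dots$ of such minimizers obeys
\[ \sum_{j\ge1}\dist\big(\beta_j,\spn\{\beta_1,\dots,\beta_{j-1}\}\big)^2\le\eta . \]
If the earlier minimizers are only estimated, their squared errors are added to
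the right side.
\item There are sub-Gaussian designs for which every $m$-dimensional subspace has
error at least of order $m^{-1/2}(\log m)^{-7}$.
\item For $\psi_\alpha$ designs with $\alpha<1$, the worst-case error decays more
slowly than every power of $m$. If only a fixed number of moments is bounded,
exponentially many fits can be necessary.
\end{enumerate}

After a review of the literature in Section \ref{sec:related}, we fix the setting
in Section \ref{sec:prelim}. Section \ref{sec:ellipsoid} explains why an
ellipsoid is an adequate substitute for a line, and Section \ref{sec:algorithm}
describes the resulting conversion procedure. The theorems are stated in Section
\ref{sec:theory} and discussed in Section \ref{sec:discussion}. Their proofs are
in the appendices.

\subsection{Related work}\label{sec:related}
Exact proportionality to OLS is due to Brillinger \cite{Bri} for Gaussian
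designs and to Li and Duan \cite{LD} for designs with linear conditional means.
Approximate versions are given in \cite{EBD} and, in terms of Stein
discrepancies, in \cite{GW}. Hall and Li \cite{HL} and Steinberger and Leeb
\cite{SL} showed, under further conditions on the design, that conditional means
are nearly linear for \emph{most} directions. All of these results concern the
case $m=1$ of \eqref{eq:combination}. Ours allows $m>1$, and in return it has no
exceptional directions and requires only a tail bound on the design.

In portfolio theory, the exact form of \eqref{eq:combination} is called mutual
fund separation. Cass and Stiglitz \cite{CS} characterized the utilities, and
Ross \cite{Ross} the distributions, for which it holds. In learning theory,
omnipredictors \cite{GKRSW} serve many losses at once. The closest such result is
that of Hu, Tian and Yang \cite{HTY}. For bounded covariates, they combine
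$\mathcal{O}(\epsilon^{-2})$ single-index models to obtain excess risk $\epsilon$
for all canonical losses. Their combination is nonlinear in $x$, so it does not
produce GLM coefficients. We obtain a linear predictor with excess risk
$\epsilon$ from $\mathcal{O}(\epsilon^{-1})$ fits. The assumptions are not
comparable, since we need curvature and a tail bound after whitening, but no
bound on the length of $x$.

Solving a parametric problem in the span of earlier solutions is the reduced
basis method of numerical analysis, and the greedy selection below is the
standard one \cite{BCD}. Cohen and DeVore \cite{CD} bounded the widths of solution
sets when the solution is a holomorphic function of the parameter. Like them, we
first localize by compactness. Their theorem does not apply here, because the
unknown $\beta$ enters through the non-analytic function $\Psi'$. Our lower bounds
show that the smoothness of the losses does not by itself give a polynomial rate.

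The proofs use several known devices: Pietsch's factorization \cite{Pie}, chaining
over dyadic blocks of the axes of an ellipsoid \cite{Tal}, and the construction of
highly independent parities from sparse random hypergraphs, as in \cite{Sie}.

\section{Preliminaries and notation}\label{sec:prelim}
We write $|v|$ for the Euclidean norm, $\Ball$ for the closed unit ball,
$\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|Z\|_q$ for the
$L^q$ norm of a random variable. The letters $c,C$ denote positive absolute
constants whose values may change.

The matrix $\Sigma=\E[xx^T]$ is assumed invertible. The covariates need not be
centered, so an intercept is allowed. Put $|v|_\Sigma=|\Sigma^{1/2}v|$, and let
$\dist_\Sigma$ be the corresponding distance. A random vector $w$ is
\emph{$\psi_\alpha$ with constant $\kappa$} if
\[ \|\ip{w,u}\|_q\le\kappa\, q^{1/\alpha}|u|\qquad\text{for all $u$ and all }q\ge1 . \]
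The design is called $\psi_\alpha$ if $\Sigma^{-1/2}x$ is. The cases $\alpha=2$
and $\alpha=1$ are the sub-Gaussian and sub-exponential designs. The latter
include all sub-Gaussian and all log-concave designs. Of the response we assume
only that $\|y\|_2\le\gamma$.

We allow losses and risks of the form
\[ \ell(y,t)=\Psi(t)-y\,\Theta(t),\qquad R_\ell(\beta)=\E\,\ell(y,\ip{x,\beta}). \]
The canonical case is $\Theta(t)=t$. Every loss for a binary response has this
form. Let $\mathcal{C}_k$ be the class of twice differentiable $f:\R\to\R$ such
that $|f'(0)|\le k$, $|f''(0)|\le k$ and $f''$ is $k$-Lipschitz. The Lipschitz
condition is the one used in \cite[Theorem 5.1]{EBD}.

\begin{definition}
Fix $k,\tau,\upsilon>0$. A loss $\ell$ is \emph{admissible} if
$\Psi,\Theta\in\mathcal{C}_k$, the risk $R_\ell$ is convex, and it has a minimizer
$\beta_\ell$ with
\[ |\beta_\ell|_\Sigma\le\tau,\qquad \nabla^2R_\ell(\beta_\ell)\succeq\upsilon\Sigma . \]
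The set of minimizers of all admissible losses is denoted by $\M$. Its Kolmogorov
widths are
\[ \wid_m(\M)=\inf_{\dim V\le m}\ \sup_{\beta\in\M}\ \dist_\Sigma(\beta,V), \]
where $V$ ranges over linear subspaces of $\R^p$.
\end{definition}

For the rest of this section let the design be sub-exponential with constant
$\kappa$. By dominated convergence, $R_\ell$ is twice continuously
differentiable. If $\ell$ is admissible, $\beta_\ell$ is its only critical point.

The curvature condition is mild. If $|u|_\Sigma=1$, $|\beta|_\Sigma\le\tau$ and
$B=32\kappa^2\tau$, the Cauchy--Schwarz and Chebyshev inequalities give
$\E[\ip{x,u}^2;|\ip{x,\beta}|>B]\le1/2$. For a loss that is convex in $t$, it
therefore suffices that $\partial_t^2\ell\ge2\upsilon$ on $[-B,B]$. In particular,
the square, logistic and probit losses and the boosting loss with its canonical
link are admissible, with $k$ and $\upsilon$ independent of $p$, whenever their
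minimizers have norm at most $\tau$.

H\"older's inequality gives $\nabla^2R_\ell(\beta)\preceq L\Sigma$ for
$|\beta|_\Sigma\le\tau$, where $L=36\kappa^2k(1+\gamma)(1+6\kappa\tau)$. Comparing
$\beta_\ell$ with its $\Sigma$-orthogonal projection on a subspace $V$, we get
\begin{equation}\label{eq:risk}
 \inf_{\beta\in V}R_\ell(\beta)-R_\ell(\beta_\ell)\le \frac L2\,\dist_\Sigma(\beta_\ell,V)^2 .
\end{equation}

\section{An ellipsoid can replace the line through OLS}\label{sec:ellipsoid}
Conversion by scaling works because the first fit reveals the only direction that
later fits can use. A weaker property has nearly the same effect. Suppose that
\begin{equation}\label{eq:ellipsoid}
 \Sigma^{1/2}\M\subset D\Ball\quad\text{for some matrix $D\succeq0$ with }\|D\|_F^2\le\eta .
\end{equation}
Later fits may then use new directions, but their squared components in those
directions have a bounded sum.

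\begin{proposition}\label{prop:online}
Assume \eqref{eq:ellipsoid}. Let $\beta_1,\dots,\beta_N\in\M$, and let
$\hat\beta_1,\dots,\hat\beta_N$ be arbitrary vectors. Starting from any subspace
$V_0$, put $V_j=V_{j-1}+\spn\{\hat\beta_j\}$. Then
\begin{equation}\label{eq:online}
 \sum_{j=1}^N\dist_\Sigma(\beta_j,V_{j-1})^2\le\eta+\sum_{j=1}^N|\hat\beta_j-\beta_j|_\Sigma^2 .
\end{equation}
\end{proposition}

\begin{proof}
After whitening, $\Sigma=I$. Let $e_j$ be a unit vector in $V_j$ orthogonal to
$V_{j-1}$, or $e_j=0$ if the two spaces coincide. By Pythagoras' theorem,
\[ \dist(\beta_j,V_{j-1})^2=\ip{\beta_j,e_j}^2+\dist(\beta_j,V_j)^2
 \le|De_j|^2+|\hat\beta_j-\beta_j|^2 . \]
The nonzero $e_j$ are orthonormal, so $\sum_j|De_j|^2\le\|D\|_F^2$.
\end{proof}

Think of $\hat\beta_j$ as an estimate computed from scratch. Then
\eqref{eq:online} says that the span of the \emph{earlier} estimates approximates
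each target as well as its own estimate does, up to a total error $\eta$. The
inequality is deterministic, so the losses may be chosen after looking at the
data. One never needs to know $D$. The substance of this paper is that
\eqref{eq:ellipsoid} holds with $\eta$ independent of $p$.

\section{Converting GLMs with a dictionary}\label{sec:algorithm}
Algorithm \ref{alg} stores the earlier fits as the columns of a matrix $\mathbf V$,
together with the predictions $\mathbf{XV}$, where $\mathbf X$ is the $n\times p$
design matrix. With $m$ columns, a gradient evaluation in Step 1 costs
$\mathcal{O}(nm)$ in place of $\mathcal{O}(np)$. For $m=1$ this step is a search for
a scaling constant, as in \cite{EBD}. The test in Step 2 can be based on one
evaluation of the full gradient.

\begin{algorithm}[t]
\caption{Conversion with a dictionary of fitted models}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Data $(y_i,x_i)_{i=1}^n$ and a stream of losses. Start with $\mathbf V=[\hat\beta^{\sf ols}]$.
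\FOR{each new loss $\ell$}
\STATE {\bfseries Step 1.} Minimize $\frac1n\sum_{i}\ell\big(y_i,(\mathbf{XV}c)_i\big)$ over $c$, and set $\hat\beta=\mathbf Vc$.
\STATE {\bfseries Step 2.} If $\hat\beta$ fails an accuracy test, refit it over $\R^p$ and append it to $\mathbf V$.
\STATE {\bfseries Output:} $\hat\beta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whatever test is used, call a refit \emph{$\epsilon$-necessary} if every vector in
the span of the current dictionary has population excess risk greater than
$\epsilon$. We will bound the number of such refits over the entire stream.

\section{Theoretical results}\label{sec:theory}

\begin{theorem}\label{thm:main}
Suppose that the design is sub-exponential with constant $\kappa$ and that
$\|y\|_2\le\gamma$. Then \eqref{eq:ellipsoid} holds with
\[ \eta=\exp(b^{C}),\qquad b=\max\{2,\kappa,\gamma,k,\tau,1/\upsilon\}. \]
In particular, $\eta$ depends on neither $p$ nor $\Sigma$.
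\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:main}, inequality \eqref{eq:online}
holds, and so do the following statements.
\begin{enumerate}
\item[(a)] For every $m\ge1$, the vector $\ols$ and at most $m-1$ elements of $\M$
span a subspace $V$ such that, for all admissible $\ell$,
\[ \dist_\Sigma(\beta_\ell,V)\le\sqrt{\frac\eta m},\qquad
 \inf_{\beta\in V}R_\ell(\beta)-R_\ell(\beta_\ell)\le\frac{L\eta}{2m}. \]
\item[(b)] If all losses in the stream are admissible and every refit satisfies
$|\hat\beta-\beta_\ell|_\Sigma^2\le\epsilon/L$, then Algorithm \ref{alg} makes at
most $L\eta/\epsilon$ refits that are $\epsilon$-necessary.
\item[(c)] Writing $(\beta)_i$ for the $i$-th coordinate,
$\ \sum_{i=1}^p\sup_{\beta\in\M}(\beta)_i^2\le\eta/\lambda_{\min}(\Sigma)$.
\end{enumerate}
\end{corollary}

In part (c), a different loss may be chosen for each coordinate. When $\Sigma=I$,
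it shows that only $\mathcal{O}(\epsilon^{-2})$ covariates can be given a
coefficient larger than $\epsilon$ by changing the loss. This is the same order as
the bound for one fixed loss. Part (a) also gives an approximate mutual fund
theorem: take $x$ to be the excess returns, $-\Psi$ the utility, and $\Theta=0$.
Then $\mathcal{O}(1/\epsilon)$ funds serve all admissible investors to within
$\epsilon$ in expected utility, whatever the number of assets.

The next result shows that neither the exponent in $\wid_m(\M)\le\sqrt{\eta/m}$
nor the tail exponent $\alpha=1$ can be improved.

\begin{theorem}\label{thm:lower}
Let $k=\tau=2$ and $\upsilon=1/2$. In each of the following cases there are a
dimension $p$ and a distribution of $(y,x)$, with $\E x=0$, $\Sigma=I$ and
$\|y\|_2=1$, that have the stated properties.
\begin{enumerate}
\item[(a)] For $m\ge2$: the design is sub-Gaussian with constant $C$, and
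\[ \wid_m(\M)\ge c\,m^{-1/2}(\log m)^{-7}. \]
\item[(b)] For $\alpha\in(0,1)$, $\epsilon>0$ and $m\ge m_0(\alpha,\epsilon)$: the
design is $\psi_\alpha$ with constant $C2^{1/\alpha}$, and
\[ \wid_m(\M)\ge m^{-\epsilon}. \]
\item[(c)] For an even integer $q\ge2$ and $m\ge2$: we have
$\|\ip{x,u}\|_q\le C\sqrt q\,|u|$ for all $u$, and
\[ \wid_m(\M)\ge c\,(q\log m)^{-7}. \]
\end{enumerate}
These bounds use only canonical losses with $1/2\le\Psi''\le3/2$ and $|\Psi'''|\le1$.
\end{theorem}

Thus the worst-case width over $\psi_\alpha$ designs with a fixed, sufficiently
large constant is
\[ m^{-1/2+o(1)}\quad\text{if }1\le\alpha\le2,\qquad\qquad m^{-o(1)}\quad\text{if }0<\alpha<1 . \]
The losses in Theorem \ref{thm:lower} are strongly convex, so the excess risk
bound in Corollary \ref{cor}(a) is also sharp up to logarithms. Appending
independent standard normal covariates only pads their minimizers with zeros, so
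the examples persist in all larger dimensions.

The location of the threshold has an informal explanation. For $\beta$ in an
ellipsoid of the form \eqref{eq:ellipsoid}, about $2^n$ bits of information on $x$
determine $\ip{x,\beta}$ to accuracy $2^{-n/2}$. Linearizing $\Psi'$ at this
approximation leaves a remainder of order $2^{-n}$. A $\psi_\alpha$ vector has
components of order at most $2^{n/\alpha}$ in a direction described by $2^n$ bits.
The two effects balance at $\alpha=1$. Lemma \ref{lem:key} shows that in this
critical case the contributions of all scales can still be summed without a
logarithmic loss.

\section{Discussion}\label{sec:discussion}
Proportionality to OLS depends on the structure of the design. The possibility of
converting between GLMs by solving for a bounded number of scalars, at any fixed
accuracy, requires only sub-exponential tails.

The results have limits. The constant $\eta$ is large, and we do not know its
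optimal dependence on $b$. A factor $(\log m)^7$ separates the upper and lower
bounds. The theorems concern population minimizers. Sampling error enters through
the last term of \eqref{eq:online}, and we have not analyzed a particular test in
Algorithm \ref{alg}. As in \cite[Theorem 5.1]{EBD}, the Lipschitz condition on
$\Psi''$ excludes the Poisson loss. It also excludes the hinge loss. The balance
described above suggests that less smooth losses need lighter tails, and it would
be interesting to find the corresponding thresholds.

\appendix
\section{Proof of Main Results}

\subsection{The upper bound}
For a tuple $v=(v_1,\dots,v_N)$ of vectors in a Euclidean space, define
\[ \pi(v)=\sup\Big\{\Big(\sum_j\ip{u_j,v_j}^2\Big)^{1/2}:\ \sum_ju_ju_j^T\preceq I\Big\}. \]
This is a norm on tuples. Directly from the definition,
$\pi(Av_1,\dots,Av_N)\le\|A\|\pi(v)$, a constant tuple has
$\pi(v_1,\dots,v_1)=|v_1|$, and $\pi^2$ is subadditive under concatenation. By
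Lemma \ref{lem:pietsch}, the $v_j$ lie in an ellipsoid $D\Ball$ with
$\|D\|_F\le\pi(v)$.

For a random vector $Z$ with integer coordinates, put
$\Hc(Z)=\sum_i\|\log(3+|Z_i|)\|_8$. This measures the length of a description of
$Z$, and it is at least $1$.

The following lemma takes the place of Stein's identity. It bounds $\pi$ for the
nonlinear moments that occur in the normal equations.

\begin{lemma}\label{lem:key}
Let $w,X$ be random vectors, $Y$ a square-integrable random variable and $Q$ a
random integer, with any joint distribution. Suppose that $w$ is $\psi_1$ with
constant $\kappa$ and that $\|\ip{X,u}\|_8\le|u|$ for all $u$. For $j\le N$, let
$t\mapsto f_j(Q,t)$ have a $1$-Lipschitz derivative $f_j'(Q,t)$, and assume that
$\|f_j(Q,0)\|_8\le1$ and $\|f_j'(Q,0)\|_8\le1$. If $\pi(v)\le1$, then
\[ \pi\Big(\big(\E[\,w\,Yf_j(Q,\ip{X,v_j})]\big)_{j\le N}\Big)\le C\kappa\|Y\|_2\,\Hc(Q). \]
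\end{lemma}

\begin{proof}
Put $\Gamma=\kappa\|Y\|_2\Hc(Q)$ and $t_j=\ip{X,v_j}$, and omit the argument $Q$
of $f_j$. Fix a unit vector $a\in\R^N$ and vectors $u_j$ with
$\sum_ju_ju_j^T\preceq I$. The vector $\tilde w=(\ip{u_j,w})_j$ is $\psi_1$ with
constant $\kappa$. For random variables $F_j$ and numbers $c_j$, write
\[ \J(F_j)=\E\Big[Y\sum_ja_j\tilde w_jF_j\Big],\qquad [c_j]_a=\Big(\sum_ja_j^2c_j^2\Big)^{1/2}, \]
so that $j$ is a dummy index in both expressions. We must show that
$|\J(f_j(t_j))|\le C\Gamma$.

Suppose that the random vector $(a_jF_j)_j$ lies in a subspace of dimension at
most $d$ which is determined by an integer vector $Z$ with $\Hc(Z)\le H$. We may
then project $\tilde w$ on this subspace. H\"older's inequality with exponents
$2,4,4$, Lemma \ref{lem:subspace} and Minkowski's inequality give
\begin{equation}\label{eq:basic}
 |\J(F_j)|\le C\kappa\|Y\|_2\sqrt{H(H+d)}\ \big[\|F_j\|_4\big]_a .
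\end{equation}
We split $f_j(t_j)$ into terms of this kind.

\medskip\noindent\emph{Step 1: dyadic blocks.}
By Lemma \ref{lem:pietsch} and a rotation, $v_j=Dv_j^\circ$, where
$|v_j^\circ|\le1$ and $D$ is diagonal with entries $\sigma_1\ge\sigma_2\ge\dots\ge0$
satisfying $\sum_i\sigma_i^2\le1$. Pad all vectors with zeros. For $l\ge1$, let
$I_l=\{i:2^{l-1}\le i<2^l\}$ and
\[ s_l=2^{l/2}\sigma_{2^{l-1}},\qquad c_{jl}=|(v_j^\circ)_{I_l}|,\qquad \mu_{jl}=s_lc_{jl}. \]
Since the $\sigma_i$ are nonincreasing,
\begin{equation}\label{eq:blocks}
 \sum_ls_l^2\le4,\qquad\sum_lc_{jl}^2\le1,\qquad|(v_j)_{I_l}|\le2^{-l/2}\mu_{jl}.
\end{equation}
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:sums}
 \sum_l[\mu_{jl}]_a\le2,\qquad
 \sum_{l,l'}[\mu_{jl}\mu_{jl'}]_a\le\Big(\sum_ls_l^2\Big)
 \Big(\sum_ja_j^2\sum_{l,l'}c_{jl}^2c_{jl'}^2\Big)^{1/2}\le4 .
\end{equation}

\noindent\emph{Step 2: randomized rounding.}
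Let $U_i$ be independent uniform variables on $[0,1)$, independent of everything
else. For a level $n\ge0$ and $i\in I_l$, set
\[ X_i^{(n)}=\begin{cases}2^{l-n}\lfloor2^{n-l}X_i+U_i\rfloor,& l\le n,\\ 0,& l>n.\end{cases} \]
Let $Z_0=Q$. For $n\ge1$, let $Z_n$ consist of $Q$ and the integer parts that
define $X^{(n-1)}$ and $X^{(n)}$. As $\|X_i\|_8\le1$,
\begin{equation}\label{eq:length}
 \Hc(Z_n)\le\Hc(Q)+C\sum_{l\le n}2^l(n-l+1)\le C2^n\Hc(Q).
\end{equation}
Define
\[ t_{jn}=\ip{X^{(n)},v_j},\qquad e_{jnl}=\sum_{i\in I_l}(X_i-X_i^{(n)})(v_j)_i,\qquad
 e_{jn}=\sum_le_{jnl}=t_j-t_{jn}. \]
For $l\le n$, the rounding errors on $I_l$ are, given $X$, independent, centered
and bounded by $2^{l-n}$. Hoeffding's inequality gives
$\|e_{jnl}\|_8\le C2^{l-n}|(v_j)_{I_l}|$. For $l>n$, the assumption on $X$ gives
$\|e_{jnl}\|_8\le|(v_j)_{I_l}|$. In both cases \eqref{eq:blocks} implies
\begin{equation}\label{eq:err}
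 \|e_{jnl}\|_8\le C2^{-n/2}2^{-|n-l|/2}\mu_{jl}\le C2^{-\max\{n,l\}/2}\mu_{jl}.
\end{equation}
Put $\nu_{jn}=\sum_l2^{-|n-l|/2}\mu_{jl}$. For $n\ge1$, the increment
$\delta_{jn}=t_{jn}-t_{j,n-1}=e_{j,n-1}-e_{jn}$ then satisfies
\begin{equation}\label{eq:inc}
 \|\delta_{jn}\|_8\le C2^{-n/2}\nu_{jn}.
\end{equation}

\noindent\emph{Step 3: chaining the tangent lines.}
Let $T_{jn}=f_j(t_{jn})+f_j'(t_{jn})e_{jn}$. Since $|f_j(t_j)-T_{jn}|\le e_{jn}^2/2$,
we have $T_{jn}\to f_j(t_j)$ in $L^4$. For $n\ge1$,
\[ T_{jn}-T_{j,n-1}=A_{jn}+\sum_lB_{jn}e_{jnl}, \]
where
\[ A_{jn}=f_j(t_{jn})-f_j(t_{j,n-1})-f_j'(t_{j,n-1})\delta_{jn},\qquad
 B_{jn}=f_j'(t_{jn})-f_j'(t_{j,n-1}). \]
Both are functions of $Z_n$, with $|A_{jn}|\le\delta_{jn}^2/2$ and
$|B_{jn}|\le|\delta_{jn}|$.

The vector $(a_jA_{jn})_j$ lies on a line determined by $Z_n$. The vector
$(a_jB_{jn}e_{jnl})_j$ lies in the span of the vectors $(a_jB_{jn}(v_j)_i)_j$,
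$i\in I_l$. This span is determined by $Z_n$ and has dimension at most $2^l$.
Hence \eqref{eq:basic} and \eqref{eq:length}--\eqref{eq:inc} give
\begin{align*}
 |\J(A_{jn})|&\le C\Gamma\,2^n\big[\|\delta_{jn}\|_8^2\big]_a
  \le C\Gamma[\nu_{jn}^2]_a\le C\Gamma\sum_l[\nu_{jn}\mu_{jl}]_a,\\
 |\J(B_{jn}e_{jnl})|&\le C\Gamma\,2^{n/2}2^{\max\{n,l\}/2}
  \big[\|\delta_{jn}\|_8\|e_{jnl}\|_8\big]_a\le C\Gamma[\nu_{jn}\mu_{jl}]_a .
\end{align*}
These bounds are summable, because by \eqref{eq:sums},
\[ \sum_{n,l}[\nu_{jn}\mu_{jl}]_a\le\sum_{l,l'}[\mu_{jl'}\mu_{jl}]_a\sum_n2^{-|n-l'|/2}\le C . \]
Finally, $T_{j0}=f_j(0)+\sum_lf_j'(0)e_{j0l}$. The same argument with $Z_0=Q$ gives
$|\J(T_{j0})|\le C\Gamma(1+\sum_l[\mu_{jl}]_a)\le C\Gamma$. Adding the levels
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
After whitening, $\Sigma=I$. Let $\rho\in(0,1/2)$, to be chosen below. Apply Lemma
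\ref{lem:net} with $\delta=\rho^2$ to both $\Psi$ and $\Theta$. This divides the
admissible losses into at most $\exp(Cb/\rho^2)$ cells. Let
$\ell_0,\ell_1,\dots,\ell_N$ belong to one cell, with risks $R_j$ and minimizers
$\beta_j$. We claim that, for a suitable $\rho=b^{-C}$,
\begin{equation}\label{eq:cell}
 \pi(\beta_1-\beta_0,\dots,\beta_N-\beta_0)\le\rho .
\end{equation}
Put $\mathbf H=\nabla^2R_0(\beta_0)$ and define a continuous map on $(\R^p)^N$ by
\[ \Phi(v)_j=v_j-\mathbf H^{-1}\nabla R_j(\beta_0+v_j). \]
It is enough to show that $\Phi$ maps the compact convex set $\{\pi\le\rho\}$ into
itself. Brouwer's theorem then gives a fixed point $v$ in that set. Each
$\beta_0+v_j$ is a critical point of $R_j$ and so equals $\beta_j$.

Let $\pi(v)\le\rho$. Write $g_j(t)=\Psi_j'(t)-y\Theta_j'(t)$ and
\[ z=\ip{x,\beta_0},\qquad Q=\lfloor z/\rho\rfloor,\qquad\hat z=\rho Q,\qquad
 t_j=z-\hat z+\ip{x,v_j}. \]
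Let $r_j^\Psi(t)=\Psi_j'(\hat z+t)-\Psi_0'(\hat z)-\Psi_0''(\hat z)t$, and define
$r_j^\Theta$ in the same way. Since $\nabla R_j(\beta_0+v_j)=\E[xg_j(\hat z+t_j)]$
and $\E[xg_0(z)]=0$, we have
\begin{equation}\label{eq:decomp}
 -\mathbf H\,\Phi(v)_j=\zeta+(\widehat{\mathbf H}-\mathbf H)v_j
 +\E[x\,r_j^\Psi(t_j)]-\E[xy\,r_j^\Theta(t_j)],
\end{equation}
where
\[ \zeta=\E\big[x\{g_0(\hat z)+g_0'(\hat z)(z-\hat z)-g_0(z)\}\big],\qquad
 \widehat{\mathbf H}=\E[xx^Tg_0'(\hat z)]. \]
The function $g_0'$ is $k(1+|y|)$-Lipschitz and $|z-\hat z|\le\rho$. By the
Cauchy--Schwarz inequality, $|\zeta|\le k(1+\gamma)\rho^2$ and
$\|\widehat{\mathbf H}-\mathbf H\|\le16\kappa^2k(1+\gamma)\rho$. Neither quantity
depends on $j$, so the first two terms of \eqref{eq:decomp} form a tuple with
$\pi$-norm at most $b^C\rho^2$.

For the other two terms, set
\[ X=\frac1{9b}\Big(x,\frac{z-\hat z}\rho\Big),\qquad
 \tilde v_j=\frac12\Big(\frac{v_j}\rho,1\Big),\qquad
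 f_j(Q,t)=\frac{r_j^\Psi(18b\rho t)}{b^{C_1}\rho^2}. \]
Then $\|\ip{X,u}\|_8\le|u|$, $\pi(\tilde v)\le1$ and
$t_j=18b\rho\ip{X,\tilde v_j}$. The derivative of $r_j^\Psi$ is $k$-Lipschitz. As
$\ell_j$ and $\ell_0$ share a cell, $|r_j^\Psi(0)|$ and $|(r_j^\Psi)'(0)|$ are at
most $\rho^2(1+|\hat z|)^3$, whose $L^8$ norm is at most
$\rho^2(2+24\kappa\tau)^3$. Thus the $f_j$ satisfy the hypotheses of Lemma
\ref{lem:key} when the absolute constant $C_1$ is large. Moreover,
\[ \Hc(Q)\le\log(1/\rho)+\|\log(4+|z|)\|_8\le b^C\log(1/\rho). \]
Apply the lemma with $w=x$ and $Y=1$, and again with $r_j^\Theta$ and $Y=y$. Since
$\|\mathbf H^{-1}\|\le b$, we obtain
\[ \pi(\Phi(v))\le b^{C_2}\rho^2\log(1/\rho)\le b^{C_2}\rho^{3/2} \]
for an absolute constant $C_2\ge1$. The choice $\rho=b^{-2C_2}$ proves \eqref{eq:cell}.

A finite tuple of minimizers from one cell therefore has $\pi\le\tau+\rho$. By
subadditivity, every finite tuple from $\M$ has
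$\pi^2\le(\tau+1)^2\exp(Cb/\rho^2)\le\eta$. For $\beta\in\M$, the set of
$D\succeq0$ with $\|D\|_F^2\le\eta$ and $\beta\in D\Ball$ is compact. By Lemma
\ref{lem:pietsch}, any finitely many of these sets have a common point. Hence all
of them do, which is \eqref{eq:ellipsoid}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Start with $V_0=\spn\{\ols\}$. As long as some element of $\M$ is farther than
$\sqrt{\eta/m}$ from the current space, append it. Proposition \ref{prop:online}
with $\hat\beta_j=\beta_j$ shows that this happens at most $m-1$ times. The risk
bound follows from \eqref{eq:risk}.

(b) Apply Proposition \ref{prop:online} to the first $N$ refits that are
$\epsilon$-necessary. Omitting the other columns of the dictionary can only
increase the distances, so by \eqref{eq:risk} each squared distance is at least
$2\epsilon/L$. Therefore $2N\epsilon/L\le\eta+N\epsilon/L$.

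(c) The $i$-th coordinate of any $\beta\in\M$ is bounded by the length of the
$i$-th row of $\Sigma^{-1/2}D$, and
$\|\Sigma^{-1/2}D\|_F^2\le\eta/\lambda_{\min}(\Sigma)$.
\end{proof}

\subsection{The lower bounds}
All three examples come from one construction, in which the minimizers are known
exactly. The loss switches on a few coefficients, and these in turn select one
coordinate from a much larger block. For a sign vector $\xi$, write
$\chi_I(\xi)=\prod_{i\in I}\xi_i$.

A \emph{circuit} consists of disjoint finite sets of coordinates
$\Reg_1,\dots,\Reg_K$, called registers. Each register is either a \emph{source},
which has $d$ coordinates, or a \emph{gate}. A gate $\Reg_g$ comes with a strength
$\lambda_g\in(0,1]$, a nonempty set of parents $\pa(g)\subset\{1,\dots,g-1\}$, and
distinct sets
\[ I(o)\subset\bigcup_{i\in\pa(g)}\Reg_i,\qquad o\in\Reg_g . \]
For independent uniform signs $\varepsilon$, define
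\[ \Lambda_g(q)=\sup_{|u|\le1}\Big\|\sum_{o\in\Reg_g}u_o\chi_{I(o)}(\varepsilon)\Big\|_q . \]
Always $\Lambda_g(q)\le\sqrt{\#\Reg_g}$. If $q$ is even and no nonempty family of at
most $q$ of the sets $I(o)$ has empty symmetric difference, then the $\chi_{I(o)}$
are $q$-wise independent uniform signs. In that case Khintchine's inequality gives
$\Lambda_g(q)\le\sqrt q$.

A set $A$ of coordinates is \emph{consistent} if it contains exactly one
coordinate $o_g$ from each gate, and $I(o_g)=A\cap\bigcup_{i\in\pa(g)}\Reg_i$.

\begin{lemma}\label{lem:circuit}
For each circuit there is a design $x=(z,\xi)$, where $z$ is a scalar and $\xi$ is
a sign vector indexed by the coordinates of the circuit, such that $\E x=0$,
$\E xx^T=I$ and
\begin{equation}\label{eq:moments}
 \|\ip{x,u}\|_q\le\Big(C\sqrt q+\max_g\lambda_g\Lambda_g(q)\Big)|u|,\qquad q\ge1,
\end{equation}
with the following property. Let $M=Kd$, let $c_0$ be a small absolute constant,
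and let $\theta_1,\dots,\theta_K>0$ satisfy
\begin{equation}\label{eq:amplitudes}
 \theta_1\le\frac{c_0}{M^3},\qquad\theta_{i+1}\le\frac{\theta_i}{4M},\qquad
 \theta_g\le\frac{c_0\lambda_g}M\min_{i\in\pa(g)}\theta_i^2\quad\text{for each gate}.
\end{equation}
Then, with $y=z$, for each consistent $A$ the vector
$\beta_A=\big(1,\sum_i\theta_i\mathbf 1_{A\cap\Reg_i}\big)$ solves
\eqref{eq:problem} for some $\Psi$ with $\Psi'(0)=0$, $1/2\le\Psi''\le3/2$ and
$|\Psi'''|\le1$.
\end{lemma}

\begin{proof}
\emph{The design.} Each gate forms a \emph{module} with output set $O=\Reg_g$ and
strength $\lambda=\lambda_g$. Each source coordinate $o$ forms a module with
$O=\{o\}$, $I(o)=\emptyset$ and $\lambda=1$. There are $J\le M$ modules. Let $z$ be
uniform on $\{\pm\Delta,\pm2\Delta,\dots,\pm2J\Delta\}$, with $\Delta$ chosen so
that $\E z^2=1$. Then $|z|\le\sqrt3$ and $1/(2M)\le\Delta\le1$.

Identify the $2J$ values of $|z|$ with the pairs consisting of a module and a sign
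$s$. Given $z$, let the coordinates of $\xi$ outside the output set $O$ of that
module be independent uniform signs. Given these as well, let the $\xi_o$, $o\in O$,
be independent signs with means $s\lambda\chi_{I(o)}(\xi)$. For any coordinate $o$
and any set $T$ disjoint from $O$,
\begin{equation}\label{eq:select}
 \E[s\,\xi_o\chi_T(\xi)\mid\text{module}]=\lambda\,\mathbf 1\{o\in O,\ I(o)=T\}.
\end{equation}
Given the module, two outputs are orthogonal because their sets $I(o)$ differ. The
mean of an output, and its correlation with a coordinate outside $O$, vanish on
averaging over $s$. The sign of $z$ is independent of $(|z|,\xi)$. Thus $\E x=0$
and $\E xx^T=I$.

To prove \eqref{eq:moments}, condition on $z$ and write
\[ \ip{x,u}=u_0z+\sum_{o\notin O}u_o\xi_o+\sum_{o\in O}u_o\big(\xi_o-s\lambda\chi_{I(o)}\big)
 +s\lambda\sum_{o\in O}u_o\chi_{I(o)} . \]
By Hoeffding's inequality, the first three terms have $L^q$ norm at most
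$C\sqrt q\,|u|$. The last has norm at most $\lambda_g\Lambda_g(q)|u|$ for a gate
and at most $|u|$ for a source coordinate.

\medskip\noindent\emph{The loss.} We take $\Psi'(t)=t-h(t)$. The normal equations
then read
\begin{equation}\label{eq:normal}
 \beta=(1,0)+\E[x\,h(\ip{x,\beta})].
\end{equation}
Each module has at most one output in $A$. We will arrange that
\begin{equation}\label{eq:target}
 h(\ip{x,\beta_A})=\begin{cases}
 s\,(J\theta_i/\lambda)\,\chi_{I(o)}(\xi)&\text{if the module has an output }o\in A\cap\Reg_i,\\
 0&\text{if it has no output in }A.\end{cases}
\end{equation}
The right side depends only on $(|z|,\xi)$, so it is orthogonal to $z$. Together
with \eqref{eq:select}, this shows that $\beta_A$ satisfies \eqref{eq:normal}.

Put $S_i=\sum_{o\in A\cap\Reg_i}\xi_o$, so that
$\ip{x,\beta_A}=z+\sum_i\theta_iS_i$. Since $\sum_i|S_i|\le\#A\le M$, condition
\eqref{eq:amplitudes} with $c_0\le1/16$ gives
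\begin{equation}\label{eq:tails}
 \sum_i\theta_i|S_i|\le M\theta_1\le\Delta/8,\qquad
 \sum_{i>i_0}\theta_i|S_i|\le\theta_{i_0}/4\quad\text{for every }i_0 .
\end{equation}
Fix a smooth function $\varphi$, equal to $1$ on $[-1/4,1/4]$ and supported in
$(-1/2,1/2)$. We define $h$ separately on the disjoint intervals
$|t-z_0|<\Delta/2$, where $z_0$ runs through the values of $z$. Outside these
intervals, and on those whose module has no output in $A$, we set $h=0$.

For a source coordinate in $A\cap\Reg_i$, put
$h(t)=sJ\theta_i\varphi((t-z_0)/\Delta)$.

For a gate $\Reg_g$, let $i_0=\max\pa(g)$. Consider the centers
$z_0+\sum_{i\le i_0}\theta_iS_i$, one for each possible value of
$(S_1,\dots,S_{i_0})$. If two such tuples first differ at index $i$, their $i$-th
entries differ by at least $2$. By \eqref{eq:tails}, their centers are then at
distance at least $2\theta_i-\theta_i/2\ge\theta_{i_0}$. The tuple determines
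\[ \chi_{I(o_g)}(\xi)=\prod_{i\in\pa(g)}(-1)^{(\#(A\cap\Reg_i)-S_i)/2}. \]
Let $h$ be the sum, over the centers $t_0$, of the bumps
$s(J\theta_g/\lambda_g)\chi_{I(o_g)}\,\varphi((t-t_0)/\theta_{i_0})$. Their supports
are disjoint and lie within $\Delta/2$ of $z_0$.

By \eqref{eq:tails}, $\ip{x,\beta_A}$ always falls on the flat part of the
appropriate bump, so \eqref{eq:target} holds. Each bump has width at most $1$, and
by \eqref{eq:amplitudes} its height is at most $4c_0$ times its squared width. For
small $c_0$ this gives $|h'|\le1/2$ and $|h''|\le1$. Also $h(0)=0$. The risk is
strongly convex, so $\beta_A$ is its minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $|\beta_A|^2\le1+M\theta_1^2\le2$, so every $\beta_A$ in Lemma
\ref{lem:circuit} belongs to $\M$. Suppose that $\Reg_K$ is a gate with at least
$2m$ coordinates, each of which belongs to a consistent set. Let $P$ be the
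projection on these coordinates. Then $P\M$ contains $\theta_Ke_o$ for every
standard basis vector $e_o$, $o\in\Reg_K$. If $\dim V\le m$, the average of
$\dist(e_o,PV)^2$ over $o$ is at least $1/2$. Hence
\begin{equation}\label{eq:width}
 \wid_m(\M)\ge\theta_K/\sqrt2 .
\end{equation}

(a) Take one source with $d=\lceil\log_2(2m)\rceil$ and one gate, whose sets $I(o)$
are all the $2^d$ subsets of the source. Let $\lambda_2=2^{-d/2}$. Then
$\lambda_2\Lambda_2(q)\le1$, so the design is sub-Gaussian by \eqref{eq:moments}.
Condition \eqref{eq:amplitudes} allows $\theta_1=c_0(2d)^{-3}$ and
$\theta_2=c_0^3\lambda_2(2d)^{-7}$. Now apply \eqref{eq:width}.

(c) Use one source with $d=\lceil q\log_2(2m)\rceil$ and one gate with $2m$
coordinates and $\lambda_2=1$. Choose the sets $I(o)$ one at a time, avoiding the
symmetric differences of at most $q-1$ earlier sets, including the empty family.
There are at most $(2m)^{q-1}<2^d$ sets to avoid, so this is possible. Then
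$\Lambda_2(q)\le\sqrt q$, and we may take $\theta_2=c_0^3(2d)^{-7}$.

(b) Put $\alpha'=\sqrt\alpha$ and $\varrho=2\alpha'/\alpha>2$. Fix an integer $r$
with $(1-\alpha')r/2\ge\varrho+1$. We first construct a gate of strength $1$ that
has $r$ parents of size $N$ and has $N'=\lfloor N^\varrho\rfloor$ coordinates, for
any large $N$.

Let each $I(o)$ contain one uniformly random coordinate of each parent, all choices
being independent, and put $q_*=2\lfloor N^{\alpha'}/2\rfloor$. A given family of
$u\le q_*$ sets has empty symmetric difference only if $u$ is even and, within each
parent, the $u$ choices can be matched in equal pairs. The probability of this is
at most
\[ \big((u-1)!!\,N^{-u/2}\big)^r\le(u/N)^{ur/2}\le N^{-u(\varrho+1)} . \]
There are at most $N^{u\varrho}$ families of size $u$, and $\sum_{u\ge2}N^{-u}<1$.
We can therefore fix a choice in which no such family exists. In particular the
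sets $I(o)$ are distinct. For this gate, $\Lambda_g(q)\le C\sqrt q$ when
$q\le q_*$, and
\[ \Lambda_g(q)\le\sqrt{N'}\le N^{\alpha'/\alpha}\le(2q)^{1/\alpha}\qquad\text{when }q\ge q_* . \]

Next, fix $T\ge1$ with $(2/\varrho)^T\le\epsilon$. Take $r^T$ sources of size $d$,
and attach to each a gate as in (a). These gates form level $0$ and have size
$N_0=2^d$. For $t<T$, divide the gates of level $t$ into groups of $r$, and attach
to each group a gate of the kind just constructed. The new gates form level $t+1$
and have size $N_{t+1}=\lfloor N_t^\varrho\rfloor$. List the sources first and then
the gates by level. The circuit is a tree, so each coordinate of its root $\Reg_K$
extends downward to a consistent set. By \eqref{eq:moments}, the design is
$\psi_\alpha$ with constant $C2^{1/\alpha}$, whatever $T$ and $d$ are.

Choose $\theta_1,\theta_2,\dots$ in turn, each as large as \eqref{eq:amplitudes}
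permits. The number $K$ depends only on $\alpha$ and $T$. Induction over the
registers shows that every gate of level $t$ has
\[ \theta_g\ge d^{-C'}N_0^{-2^t/2},\qquad C'=C'(\alpha,T),\quad d\ge2 . \]
Let $d$ be the least integer for which $N_T\ge2m$. As $m\to\infty$ we have
$N_T\sim2^{d\varrho^T}$, so $N_0=m^{\varrho^{-T}+o(1)}$ and
\[ \theta_K\ge m^{-(2/\varrho)^T/2-o(1)}\ge m^{-\epsilon/2-o(1)} . \]
For large $m$, the claim follows from \eqref{eq:width}.
\end{proof}

\section{Auxiliary Lemmas}
The facts in this section are standard, and the proofs are included for
completeness. The first is a finite-dimensional form of Pietsch's factorization
\cite{Pie}.

\begin{lemma}\label{lem:pietsch}
For $v_1,\dots,v_N\in\R^p$ there is $D\succeq0$ with $\|D\|_F\le\pi(v)$ and
$v_j\in D\Ball$ for all $j$.
\end{lemma}

\begin{proof}
For $\epsilon>0$, maximize $s=\tr S^{1/2}$ over the matrices
$S=\epsilon I+\sum_j\lambda_jv_jv_j^T$, where $\lambda$ is a probability vector. At
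a maximum, the first-order conditions give
\[ v_j^TS^{-1/2}v_j\le\sum_i\lambda_iv_i^TS^{-1/2}v_i\le s\qquad\text{for every }j . \]
Thus $D=\sqrt s\,S^{1/4}$ satisfies $|D^{-1}v_j|\le1$ and $\|D\|_F=s$. Let $B$ have
rows $\sqrt{\lambda_j}v_j^T$. Its nuclear norm equals
$\sum_j\sqrt{\lambda_j}\ip{u_j,v_j}$, where the $u_j^T$ are the rows of a matrix of
operator norm at most $1$, and so it is at most $\pi(v)$. Therefore
$s\le\pi(v)+p\sqrt\epsilon$. Let $\epsilon\to0$ along a sequence for which $D$
converges.
\end{proof}

\begin{lemma}\label{lem:subspace}
Let $w$ be $\psi_1$ with constant $\kappa$, and let $Z$ be an integer vector with
$\Hc(Z)\le H$, which may depend on $w$. For each possible value $\omega$ of $Z$, let
$P_\omega$ be an orthogonal projection of rank at most $d$. Then
\[ \big\|\,|P_Zw|\,\big\|_4\le C\kappa\sqrt{H(H+d)} . \]
\end{lemma}

\begin{proof}
Fix $\omega$, and let $G$ be a standard Gaussian vector in the range of $P_\omega$,
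independent of $w$. Conditioning first on $w$ and then on $G$, we get for $q\ge1$
\[ c\sqrt q\,\big\|\,|P_\omega w|\,\big\|_q\le\|\ip{w,G}\|_q
 \le\kappa q\,\big\|\,|G|\,\big\|_q\le C\kappa q\sqrt{q+d}. \]
By Markov's inequality, $|P_\omega w|$ exceeds $C_1\kappa\sqrt{q(q+d)}$ with
probability at most $e^{-q}$.

Let $h(\omega)=2\sum_i\log(3+|\omega_i|)$. Then $h\ge1$, and
$\sum_\omega e^{-h(\omega)}\le1$ because $\sum_{n\in\mathbb Z}(3+|n|)^{-2}<1$. Define
\[ W=\sup_\omega\frac{|P_\omega w|}{\sqrt{h(\omega)(h(\omega)+d)}} . \]
For $t\ge1$, a union bound with $q=th(\omega)$ gives
$\mathbb P(W>C_1\kappa t)\le\sum_\omega e^{-th(\omega)}\le e^{1-t}$. Hence
$\|W\|_8\le C\kappa$. Since $|P_Zw|\le W\big(h(Z)+\sqrt{d\,h(Z)}\big)$ and
$\|h(Z)\|_8\le2H$, H\"older's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:net}
Let $0<\delta\le1$ and $b\ge\max\{k,1\}$. The class $\mathcal C_k$ can be partitioned
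into at most $\exp(Cb/\delta)$ cells such that any $f,\tilde f$ in the same cell
satisfy
\[ \max\big\{|f'(t)-\tilde f'(t)|,\ |f''(t)-\tilde f''(t)|\big\}\le\delta(1+|t|)^3,\qquad t\in\R . \]
\end{lemma}

\begin{proof}
For $|\vartheta|<\pi/2$, put $\phi(\vartheta)=f''(t)/(1+t^2)$ with
$t=\tan\vartheta$. Since $|f''(t)|\le b(1+|t|)$, we have $|\phi|\le2b$ and, almost
everywhere,
\[ |\phi'(\vartheta)|=\Big|f'''(t)-\frac{2tf''(t)}{1+t^2}\Big|\le4b . \]
Record $\lfloor f'(0)/\delta\rfloor$ and the values of $\lfloor2\phi/\delta\rfloor$
on a grid of mesh $\delta/(16b)$. Consecutive grid values differ by at most $1$, so
there are at most $\exp(Cb/\delta)$ records. Two functions with the same record
satisfy $|f'(0)-\tilde f'(0)|\le\delta$ and
$|f''(t)-\tilde f''(t)|\le\delta(1+t^2)$. Integration gives the bound on the first
derivatives.
\end{proof}

\end{document}
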